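\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\crk}{cr}

\title{Cycle Rank and the Approximability of\\ Orienteering with Multiple Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Orienteering Problem with multiple time windows, a walk earns the profit of a vertex, once, if it visits the vertex during one of its windows. We classify the approximability of this problem on every class of directed graphs closed under butterfly minors, and on every class of undirected graphs closed under subgraphs. There are three cases.

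If the strongly connected components in the class have bounded size, there is an FPTAS. If their size is unbounded but the cycle rank (for undirected graphs, the tree-depth) is bounded, there is a constant-factor approximation, but no PTAS unless $\mathrm{P}=\mathrm{NP}$. If the cycle rank is unbounded, there is no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$, and no $o(\log n/(\log\log n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The last bound holds already on undirected paths with unit edge costs, and nearly matches the known $\Oh(\log n)$-approximation for arbitrary directed graphs.

We also determine the dependence on the cycle rank. For every fixed $r$ we give a deterministic polynomial-time $(10r+2)$-approximation on graphs of cycle rank at most $r$, which allows time windows on the edges as well. A ratio of $\Omega(r)$ is necessary unless $\mathrm{P}=\mathrm{NP}$.
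\end{abstract}

\section{Introduction}

The \emph{Orienteering Problem} models a traveller who cannot visit every site and has to choose the most valuable route. Sites usually have opening hours, and often several. This makes the problem difficult even on simple networks, because a site that is skipped now may be visited on a later occasion. We ask which networks still allow a good approximation.

Formally, an instance of the Orienteering Problem with multiple time windows (OP-MTW) consists of a loopless directed graph $G=(V,E)$ with $n$ vertices, a start vertex $s$, a budget $B$, edge costs $c$, vertex profits $\pi$, and a possibly empty list of closed time windows for every vertex. All numbers are non-negative integers written in binary. A walk starts at $s$ at time $0$, needs time $c(e)$ to traverse an edge $e$, may wait at vertices, and ends by time $B$. It \emph{collects} $v$ if it is at $v$ at some time in a window of $v$. There are no service times. The goal is to maximise the total profit of the set of collected vertices. An undirected edge stands for two opposite edges of equal cost. The case of one window per vertex is denoted by OP-1TW.

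Without windows, the problem has a $(2+\eps)$-approximation on undirected graphs~\cite{CKP} and a constant-factor approximation on directed graphs~\cite{ZX}. For the OP-1TW, Zhao and Xiao~\cite{ZX} recently improved the $\Oh(\log^2 n)$ ratio of Bansal et al.~\cite{BBCM} to $\Oh(\sqrt{\log n/\log\log n})$. They showed that this is optimal, even on ultrametrics, unless NP is contained in $\mathrm{SUBEXP}=\bigcap_{\eta>0}\mathrm{DTIME}(2^{N^\eta})$. For the OP-MTW, Chekuri and P\'al~\cite{CP} obtained a logarithmic ratio in quasi-polynomial time, and Belgi and Nutov~\cite{BN} obtained $\Oh(\log n)$ in polynomial time. Garg, Khanna and Kumar~\cite{GKK} proved a lower bound of $\Omega(\log\log n/\log\log\log n)$ on trees, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\Oh(\log N)})$.

Buchin, Hagedoorn, Li and Rehs~\cite{BHLR} studied restricted graph classes. They solved the OP-MTW on directed paths and proved it NP-hard on directed cycles. On undirected paths, NP-hardness follows from work of Tsitsiklis~\cite{Tsi}. They also gave a PTAS for the OP-1TW on directed cycles, and asked for wider classes of graphs with good approximations, possibly with a larger factor.

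In this paper we find all such classes for the OP-MTW, subject to a closure condition. A \emph{butterfly minor} of a directed graph is obtained by deleting vertices and edges, and by contracting edges that are the only edge leaving their tail or the only edge entering their head. We call a class \emph{closed} if it is a class of directed graphs closed under butterfly minors, or a class of undirected graphs closed under subgraphs. The condition is natural here, since a prohibitive cost imitates the deletion of an edge and cost zero imitates its contraction.

The deciding parameter is Eggan's \emph{cycle rank} $\crk(G)$~\cite{Egg}. A single vertex has cycle rank $0$. A larger strongly connected graph has cycle rank $1+\min_z\crk(G-z)$. For any other graph we take the maximum over its strongly connected components, which we call \emph{strong components}. Directed cycles and stars have cycle rank $1$, and a graph with a feedback vertex set of size $r$ has cycle rank at most $r$. For undirected graphs, the cycle rank is the tree-depth minus one.

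\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.7cm}||p{3.2cm}|p{5.8cm}|}
\hline
Closed class & Approximation & Lower bound\\ \hline\hline
Strong components of bounded size & FPTAS, Prop.~\ref{prop:fptas} & \\ \hline
Unbounded strong components, bounded cycle rank & $\Oh(1)$, Thm.~\ref{thm:alg} & no PTAS, Thm.~\ref{thm:main}\\ \hline
Unbounded cycle rank & $\Oh(\log n)$ \cite{BN} & no $\Oh(1)$ and no $o(\log n/(\log\log n)^2)^\dagger$, Thm.~\ref{thm:main}\\ \hline\hline
All graphs of cycle rank $\le r$, for fixed $r$ & $10r+2$, Thm.~\ref{thm:alg} & $(r-2)/273$, Thm.~\ref{thm:rank}\\ \hline
\end{tabular}
\caption{Polynomial-time approximability of the OP-MTW. The bound marked $\dagger$ assumes $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. The other lower bounds assume $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our results. Assuming $\mathrm{P}\neq\mathrm{NP}$, the OP-MTW has a constant-factor approximation on a closed class if and only if the class has bounded cycle rank, and the best ratio for cycle rank $r$ is $\Theta(r)$.

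The algorithm is given in Section~\ref{sec:alg}. Its main step shows that letting a walk return to one more vertex arbitrarily often increases the ratio by only an \emph{additive} constant. The lower bounds are given in Section~\ref{sec:hard}. They show that an undirected path is almost as hard as an arbitrary directed graph. To our knowledge, no super-constant lower bound was known for paths. Section~\ref{sec:class} derives the classification, using the characterisation of large cycle rank by Hatzel, Kwon, Lee and Wiederrecht~\cite{HKLW}.

Buchin et al.\ also consider dynamic graphs, in which the windows belong to the edges. In Section~\ref{sec:dyn} we show that this version has a constant-factor approximation for bounded cycle rank, but none on caterpillars of maximum degree three unless $\mathrm{P}=\mathrm{NP}$.

\section{The Orienteering Problem on Graphs of Bounded Cycle Rank}\label{sec:alg}

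In this section every edge may also have a list of windows, and can then be entered only at a time in one of them. All times are integers, and we write $w(S)=\sum_{v\in S}w(v)$.

As in Eggan's work on star height~\cite{Egg}, we build the walks of a graph by concatenation and repetition, with repetitions nested to a depth given by the cycle rank. We show that each operation costs only an additive constant in the ratio.

\subsection{Concatenating Walks}

A \emph{task} $F$ assigns to every time interval $[t,t']$ a family $F(t,t')$ of subsets of $V$. Each family is closed under taking subsets and may be empty. Enlarging the interval can only enlarge the family. The main example is the task $W^H_{x,y}$ for a graph $H$ with vertices $x,y$. Here $S\in W^H_{x,y}(t,t')$ if some walk in $H$ from $x$ at time $t$ to $y$ at time $t'$ collects all of $S$.

Let $\alpha\ge1$ be a constant integer. An \emph{$\alpha$-oracle} for $F$ is a deterministic algorithm that receives $t,t'$ and weights $w\colon V\to\Z_{\ge0}$. It either reports that $F(t,t')$ is empty, or returns $S\in F(t,t')$ with $\alpha w(S)\ge w(O)$ for all $O\in F(t,t')$. Its running time must be polynomial in the size of the instance and in $w(V)$. All our oracles also produce the walk, or the pieces, that witness $S$. Standard scaling removes the dependence on $w(V)$.

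\begin{lemma}\label{lem:scale}
Given an $\alpha$-oracle for $F$, a non-empty family $F(t,t')$, rational weights $\rho$ of either sign, and $\eps>0$, we can find $S\in F(t,t')$ with $(1+\eps)\alpha\rho(S)\ge\rho(O)$ for all $O\in F(t,t')$. The time is polynomial in the encoding length and in $1/\eps$.
\end{lemma}

\begin{proof}
Some optimal set $O$ contains only elements of positive weight. If it is empty, the empty set is a correct answer. Otherwise guess its largest weight $\mu$ and put $\theta=\eps\mu/((1+\eps)n)$. Set $w(v)=\lfloor\rho(v)/\theta\rfloor$ if $0<\rho(v)\le\mu$, and $w(v)=0$ otherwise. Then $\theta w(O)\ge\rho(O)-n\theta\ge\rho(O)/(1+\eps)$. Call the oracle with $w$ and remove the elements with $w(v)=0$ from its answer.
\end{proof}

We cannot enumerate all times, so we use the following \emph{search}. It is given a starting time $t$, a range $[t_0,t_1]$ with $t_0\ge t$, weights $w$ and an integer target $g\ge0$. Call $\tau\in[t_0,t_1]$ successful if the oracle returns a set of weight at least $g$ for $[t,\tau]$. If $t_1$ is not successful, the search fails. Otherwise binary search finds a successful $\tau$ such that $\tau=t_0$ or $\tau-1$ is not successful. For every $\tau^*\in[t_0,t_1]$,
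\begin{equation}\label{eq:search}
\text{if some $O\in F(t,\tau^*)$ has $w(O)>\alpha(g-1)$, then the search returns a time $\tau\le\tau^*$.}
\end{equation}
Indeed, the weights are integers, so every time from $\tau^*$ to $t_1$ is then successful. In particular, \eqref{eq:search} applies to the target $g=\lceil w(O)/\alpha\rceil$.

The \emph{product} $F_1\cdots F_k$ is the task that assigns to $[t,t']$ all sets $S_1\cup\dots\cup S_k$ with $S_i\in F_i(t_{i-1},t_i)$ and $t=t_0\le\dots\le t_k\le t'$. The next lemma is the greedy step of Chekuri and P\'al~\cite{CP}.

\begin{lemma}\label{lem:product}
Given $\alpha$-oracles for a constant number of tasks, their product has an $(\alpha+1)$-oracle.
\end{lemma}

\begin{proof}
Try all targets $g_1,\dots,g_k\in\{0,\dots,w(V)\}$. For $i=1,\dots,k$, let $w_i$ be $w$ with the elements of $S_1\cup\dots\cup S_{i-1}$ set to zero. Obtain $t_i$ and $S_i$ by searching in $F_i$ from $t_{i-1}$, with range $[t_{i-1},t']$, weights $w_i$ and target $g_i$. Return the best union $S$ found.

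Let $O=O_1\cup\dots\cup O_k$ be optimal, with times $t_i^*$. Consider the targets defined successively by $g_i=\lceil w_i(O_i)/\alpha\rceil$. By~\eqref{eq:search} and induction, all searches succeed and $t_i\le t_i^*$. Hence $\alpha w(S)\ge\sum_i w_i(O_i)\ge w(O\setminus S)\ge w(O)-w(S)$.
\end{proof}

Nothing is lost when passing between strong components, because they share no vertices.

\begin{lemma}\label{lem:components}
Given $\alpha$-oracles for the tasks $W^Q_{x,y}$ of all strong components $Q$ of $H$, every task $W^H_{a,b}$ has an $\alpha$-oracle.
\end{lemma}

\begin{proof}
Fix a query $t,t',w$. We compute times $\mathrm{In}(x,g)$ and $\mathrm{Out}(x,g)$ for all vertices $x$ and all $0\le g\le w(V)$, treating the components in topological order. Entries that are not attained by time $t'$ are $\infty$.

Put $\mathrm{In}(a,0)=t$. Every other entry $\mathrm{In}(x,g)$ is the earliest arrival at $x$ over an edge $yx$ from an earlier component, when $y$ is left no earlier than $\mathrm{Out}(y,g)$. For $y$ in a component $Q$, consider all $x\in Q$ and $g'\le g$. Search in $W^Q_{x,y}$ from $\mathrm{In}(x,g')$, with range $[\mathrm{In}(x,g'),t']$ and target $g-g'$. Let $\mathrm{Out}(y,g)$ be the smallest time returned. As the components are disjoint, each finite entry $\mathrm{Out}(y,g)$ is witnessed by a walk collecting weight at least $g$. We return the walk for the largest $g$ with $\mathrm{Out}(b,g)\le t'$.

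Suppose that an optimal walk passes through components $Q_1,\dots,Q_m$, collects $O_i$ in $Q_i$, and is in $Q_i$ for the last time at $y_i$ at time $t_i^*$. With $g_i=\lceil w(O_i)/\alpha\rceil$, induction and~\eqref{eq:search} give $\mathrm{Out}(y_i,g_1+\dots+g_i)\le t_i^*$. The case $i=m$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:fptas}
The OP-MTW has an FPTAS on graphs whose strong components have size at most a fixed constant.
\end{proposition}

\begin{proof}
Within a component, try every ordered subset of the vertices. Travel to each vertex in turn by an earliest-arrival route and wait there until a window is open. Then travel to the prescribed end vertex. This is a $1$-oracle. Apply Lemmas~\ref{lem:components} and~\ref{lem:scale} to $W^G_{s,b}(0,B)$ for every vertex $b$.
\end{proof}

\subsection{Repeating Walks}\label{sec:repeat}

Let $F$ be a task with an $\alpha$-oracle. A \emph{trip} is a triple $(t,t',S)$ with $S\in F(t,t')$. A \emph{chain} is a finite, possibly empty, sequence of trips in which each trip ends no later than the next one starts. The task $F^*$ assigns to an interval the unions of the sets of the chains within it. The \emph{weight} of a chain is the weight of this union.

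We construct an oracle for $F^*$. Fix weights $w$ and a query interval, which we shift to $[0,T]$. Let $\OPT$ be the largest weight of a chain. In this subsection, polynomial time may depend on $w(V)$.

The difficulty is that many trips may collect the same elements. We first compute a new clock $D$ on which the weight of every trip is bounded in terms of its duration, apart from a fixed set $A$ of small weight. The procedure is a variant of the stack algorithms for interval selection~\cite{BBFNS,BD}, with a threshold as in~\cite{LW}.

\begin{lemma}\label{lem:clock}
In polynomial time we can compute a chain of some weight $\Delta$, a set $A$ with $w(A)\le2\Delta$, and a non-decreasing step function $D\colon[0,T]\to\{0,\dots,\Delta\}$, such that every trip $(t,t',S)$ satisfies
\begin{equation}\label{eq:clock}
w(S\setminus A)\le2\alpha\,\bigl(D(t')-D(t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
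We maintain a list of trips with pairwise disjoint sets and non-decreasing end times. Let $A$ be the union of their sets and $\tau$ the last end time, initially $0$. Let $D(t)$ be the largest weight of a chain of listed trips ending by time $t$, and let $\Delta=D(\tau)$. These values are found by weighted interval scheduling.

In each round, set the weights of $A$ to zero for the searches. For $t=0$ and for every listed end time $t$, search from $t$ with range $[\tau,T]$ and target $2(\Delta-D(t))+1$. If all searches fail, stop. Otherwise take the trip $(t,\tau',S)$ found with the smallest end time, remove $A$ from $S$, and append the trip to the list.

The set $S$ is non-empty, so at most $n$ trips are appended. Appending it increases $\Delta$ by at least $w(S)-(\Delta-D(t))>w(S)/2$. Thus $w(A)\le2\Delta$ throughout.

Now take any trip $(t,t',S)$, and consider the last round that begins with $\tau\le t'$. No search in this round returns a time $\le t'$. So $D$ already has its final values on $[0,t']$, and the current $\Delta$ equals $D(t')$. Let $\bar t$ be the latest starting time tried in this round with $\bar t\le t$. Then $D(\bar t)=D(t)$ and $S\in F(\bar t,t')$. By~\eqref{eq:search}, inequality~\eqref{eq:clock} holds for the current set $A$, and hence for the final one.
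\end{proof}

If $\Delta=0$, then $\OPT=0$ by Lemma~\ref{lem:clock}. So assume $\Delta\ge1$. We place a shifted hierarchical grid, in the manner of~\cite{EJS}, on the values of $D$.

Let $k=12\alpha$ and $K=2^k$, and let $M$ be the least power of two exceeding $\Delta$. A \emph{grid} is determined by $j\in\{1,\dots,k\}$ and $\sigma\in\{0,\dots,M-1\}$. Its \emph{widths} are $1,2^j,2^{j+k},2^{j+2k},\dots$, up to the first that is at least $2M$. The \emph{cells} of width $\beta$ are the classes into which $x\mapsto\lfloor(x+\sigma)/\beta\rfloor$ partitions $\{0,\dots,\Delta\}$. Cells of different widths are regarded as distinct. They form a tree with root $o=\{0,\dots,\Delta\}$ in which every cell has at most $K$ children. Write $b\preceq a$ if $b$ is in the subtree of $a$, including $b=a$, and write $b^\uparrow$ for the parent of $b$. Put $\lambda(a)=|a|-1$.

Let $X$ be a set of children of a cell $a$. Each maximal run of consecutive children in $X$ has a time interval $R$ as its preimage under $D$; we ignore empty preimages. A \emph{plan} for $a$ is a pair $(X,S)$, where $S$ is the union of a chain with at most $K$ trips within each of these intervals and no other trips. We say that the plan \emph{blocks} the children in $X$.

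The task ``at most one trip, within $R$'' has an $\alpha$-oracle. For fixed $a$ and $X$, the possible sets $S$ come from a product of at most $K^2$ such tasks. By Lemmas~\ref{lem:product} and~\ref{lem:scale}, we can therefore maximise any rational weight function over these sets within the factor
\[
\gamma=\alpha+2 .
\]

A \emph{selection} is built from the top down. The root is \emph{reached}, every reached cell chooses a plan, and the children that this plan does not block are reached. The blocked children of different reached cells are disjoint. Hence the trips of different plans are disjoint in time, and all trips of a selection form one chain.

\begin{lemma}\label{lem:grid}
Some grid has a selection whose sets are pairwise disjoint, have total weight $P\ge\OPT-3\Delta$, and have weight at most $2\alpha\lambda(a)$ within the subtree of each cell $a$.
\end{lemma}

\begin{proof}
Take an optimal chain, make its sets disjoint, and remove $A$ from them. This loses at most $2\Delta$. The \emph{span} of a trip $(t_i,t_i',O_i)$ is $[D(t_i),D(t_i')]$, and its \emph{length} is $\ell_i=D(t_i')-D(t_i)$. By~\eqref{eq:clock} we have $w(O_i)\le2\alpha\ell_i$, so we may drop the trips of length zero. The remaining spans overlap only in endpoints. In particular, those contained in a cell $a$ have total length at most $\lambda(a)$.

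The \emph{home} of trip $i$ is the lowest cell containing its span. Let $\beta_i$ be the width of the children of this cell. We apply the following rule to all trips simultaneously.
\begin{itemize}
\item If $\beta_i>\ell_i$, discard trip $i$.
\item If $\beta_i\le\ell_i$, consider the children of its home that its span meets. Discard all trips whose span is contained in one of these children.
\end{itemize}
In the second case, only the first and the last of these children can contain another span. So the length discarded on account of $i$ is at most $2\beta_i$, and it is zero if $\beta_i=1$.

Choose $j$ and $\sigma$ uniformly at random. A power of two $\beta\ge2$ is the width of non-root cells with probability at most $1/k$. If it is, then $\beta$ divides $M$, and span $i$ meets two cells of this width with probability at most $\min(1,\ell_i/\beta)$. Summing over powers of two, the expected length discarded on account of $i$ is at most
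\[
\frac1k\Bigl(\sum_{\beta>\ell_i}\frac{\ell_i^2}{\beta}+\sum_{\beta\le\ell_i}2\beta\Bigr)\le\frac{6\ell_i}{k}.
\]
Thus for some grid the discarded weight is at most $2\alpha\cdot6\Delta/k=\Delta$.

Let each cell take the surviving trips whose home it is, and block the children that their spans meet. Each of these spans crosses a boundary between consecutive children, and no boundary is crossed twice. So there are fewer than $K$ such trips, and we obtain a plan. By the discarding rule, no surviving span lies in a blocked child. Hence the home of every surviving trip is reached.
\end{proof}

To find a selection we use a configuration LP, as Chuzhoy, Ostrovsky and Rabani~\cite{COR} do for interval selection. Ours has a variable $x_{a,X,S}\ge0$ for every cell $a$ and every plan $(X,S)$ for $a$. With the abbreviations
\[
u_a=\sum_{X,S}x_{a,X,S},\qquad y_{a,v}=\sum_{X,\;S\ni v}x_{a,X,S},\qquad Y_{a,v}=\sum_{b\preceq a}y_{b,v},
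\]
it maximises $L=\sum_v w(v)Y_{o,v}$ subject to
\begin{align}
u_o=1,\qquad u_b&=\sum_{X\not\ni b,\;S}x_{b^\uparrow,X,S} &&\text{for all cells } b\ne o,\label{eq:flow}\\
Y_{a,v}&\le u_a/\gamma &&\text{for all cells $a$ and all } v\in V,\label{eq:thin}\\
\sum_v w(v)Y_{a,v}&\le2\lambda(a)\,u_a &&\text{for all cells } a.\label{eq:dense}
\end{align}
The LP has exponentially many variables. We handle it by approximate separation of its dual, following Carr and Vempala~\cite{CV}.

\begin{lemma}\label{lem:lp}
Given the grid and the number $P$ of Lemma~\ref{lem:grid}, we can compute in polynomial time a feasible solution of value $L>(P-1)/\gamma$.
\end{lemma}

\begin{proof}
Define the \emph{diluted} LP by multiplying the right-hand side in the definition of $y_{a,v}$ by $1/\gamma$. The selection of Lemma~\ref{lem:grid} gives a $0/1$ solution of the diluted LP with value $P/\gamma$. It satisfies~\eqref{eq:thin} because its sets are disjoint, and~\eqref{eq:dense} because $\alpha\le\gamma$.

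The duals of the two LPs have the same polynomially many variables, the same sign conditions and the same objective. In the original dual, the constraint for $x_{a,X,S}$ has the form $\rho_a(S)\le\theta_{a,X}$, where the numbers $\rho_a(v)$ and $\theta_{a,X}$ are affine functions of the dual variables. In the diluted dual it is $\rho_a(S)/\gamma\le\theta_{a,X}$.

Run the ellipsoid method on the original dual, with the added condition that the objective is at most $(P-1)/\gamma$. Consider a query point that satisfies this condition and the sign conditions. By weak duality it violates the diluted dual, so $\rho_a(S)>\gamma\theta_{a,X}$ for some plan. We run the $\gamma$-approximation with weights $\rho_a$ for all cells $a$ and all of their at most $2^K$ sets $X$. This finds a plan $(X,S')$ with $\rho_a(S')>\theta_{a,X}$, which is a violated constraint of the original dual.

Every query point is therefore cut off, and in polynomial time we obtain an infeasible subsystem of polynomial size~\cite[Chapter~6]{GLS}. Restrict the original LP to the corresponding variables and the plans $(\emptyset,\emptyset)$. The restricted LP is feasible because of the empty plans, and it is bounded. By strong duality its optimum exceeds $(P-1)/\gamma$.
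\end{proof}

Two cells can be strongly correlated in a random selection. The next lemma shows that \eqref{eq:thin} and~\eqref{eq:dense} keep the total loss small, whatever the depth of the tree.

\begin{lemma}\label{lem:round}
Given a feasible solution of value $L$ and polynomial size, we can compute in polynomial time a selection of weight at least $L-4\Delta/\gamma$.
\end{lemma}

\begin{proof}
Every cell $a$ independently draws the plan $(X,S)$ with probability $x_{a,X,S}/u_a$, or the empty plan if $u_a=0$. It uses this plan if it is reached. By~\eqref{eq:flow}, $a$ is reached with probability $u_a$. Say that $a$ \emph{covers} $v$ if $a$ is reached and $v\in S$. This has probability $y_{a,v}$.

Fix $a,v$ with $y_{a,v}>0$, and let $o=a_0,a_1,\dots,a_m=a$ be the path from the root. Let $b$ be a cell with $b\preceq a_{i-1}$ and $b\not\preceq a_i$. The events ``$b$ covers $v$'' and ``$a_i$ is reached'' depend only on draws outside the subtree of $a_i$. The event ``$a$ covers $v$'' is the intersection of the second event with an event that depends only on draws inside this subtree. Therefore
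\[
\Pr[b\text{ covers }v\mid a\text{ covers }v]=\Pr[b\text{ covers }v\mid a_i\text{ is reached}]\le y_{b,v}/u_{a_i}.
\]
Given that $a$ covers $v$, the probability that some cell outside the subtree of $a$ also covers $v$ is thus at most
\begin{align*}
\sum_{i=1}^m\frac{Y_{a_{i-1},v}-Y_{a_i,v}}{u_{a_i}}
&=Y_{o,v}-\frac{Y_{a,v}}{u_a}+\sum_{i=1}^mY_{a_{i-1},v}\Bigl(\frac1{u_{a_i}}-\frac1{u_{a_{i-1}}}\Bigr)\\
&\le\frac1\gamma\Bigl(1+\sum_{i=1}^m\frac{u_{a_{i-1}}-u_{a_i}}{u_{a_i}}\Bigr),
\end{align*}
where we used~\eqref{eq:thin} and $u_{a_i}\le u_{a_{i-1}}$.

For fixed $v$, the events ``$a$ covers $v$ and no cell outside the subtree of $a$ does'' are disjoint for different $a$. Multiply their probabilities by $w(v)$ and sum over $a$ and $v$. The expected weight of the selection is then at least
\[
L-\frac L\gamma-\frac1\gamma\sum_{b\ne o,\;u_b>0}\frac{u_{b^\uparrow}-u_b}{u_b}\sum_vw(v)Y_{b,v}
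\;\ge\;L-\frac L\gamma-\frac2\gamma\sum_{b\ne o}(u_{b^\uparrow}-u_b)\lambda(b),
\]
by~\eqref{eq:dense}. The values $\lambda(b)$ of the children of a cell $a$ add up to at most $\lambda(a)$. So the last sum is at most $\sum_au_a\lambda(a)-\sum_{b\ne o}u_b\lambda(b)=\Delta$. Moreover $L\le2\Delta$, by~\eqref{eq:dense} at the root. The expected weight is therefore at least $L-4\Delta/\gamma$.

Finally, let $q_{a,v}$ be the probability that no cell in the subtree of $a$ covers $v$ when the process is started at $a$. It equals the sum, over the plans with $v\notin S$, of $\Pr[a\text{ draws }(X,S)]$ times the product of $q_{b,v}$ over the children $b\notin X$. We can thus compute the expected weight exactly, also when some draws are fixed. Fixing the draws one at a time without decreasing it gives the selection.
\end{proof}

\begin{theorem}\label{thm:star}
Given an $\alpha$-oracle for a task $F$, the task $F^*$ has an $(\alpha+9)$-oracle.
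\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:clock}. Then apply Lemmas~\ref{lem:lp} and~\ref{lem:round} for all grids and all $P\le w(V)$, abandoning a guess if some query point of the ellipsoid method cannot be cut off. There are polynomially many guesses, since $\Delta\le w(V)$. For the correct guess we obtain a chain of weight $\Delta'$ with $\gamma\Delta'>P-1-4\Delta$. All these numbers are integers, so $\gamma\Delta'\ge P-4\Delta\ge\OPT-7\Delta$. Hence $\OPT\le(\gamma+7)\max(\Delta,\Delta')$, and we return the best chain found.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:alg}
For every fixed $r$, the OP-MTW on graphs of cycle rank at most $r$ has a deterministic polynomial-time $(10r+2)$-approximation. This holds for arbitrary profits and edge costs, and also when the edges have time windows.
\end{theorem}

\begin{proof}
We show by induction on $r$ that $W^H_{a,b}$ has a $(10r+1)$-oracle whenever $\crk(H)\le r$. By Lemma~\ref{lem:components} we may assume that $H$ is strongly connected. A single vertex has a $1$-oracle, which also settles $r=0$.

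Otherwise there is a vertex $z$ with $\crk(H-z)\le r-1$, and following the definition finds it in time $n^{\Oh(r)}$. Form $H'$ by splitting $z$ in two. The vertex $z^+$ keeps the outgoing edges and the windows, and represents $z$ in collected sets. The vertex $z^-$ keeps the incoming edges and has no windows. Neither lies on a cycle, so $\crk(H')\le r-1$.

Cut a walk in $H$ at each of its arrivals at $z$. This shows that the walks from $a$ to $b$ that visit $z$ give exactly the task
\[
W^{H'}_{a,z^-}\cdot\bigl(W^{H'}_{z^+,z^-}\bigr)^*\cdot W^{H'}_{z^+,b},
\]
where $a$ is read as $z^-$ if $a=z$, and $b$ as $z^+$ if $b=z$. By induction, Theorem~\ref{thm:star} and Lemma~\ref{lem:product}, this task has an oracle with ratio $(10(r-1)+1)+9+1=10r+1$. If $z\notin\{a,b\}$, we also query $W^{H'}_{a,b}$ for the walks that avoid $z$, and return the better answer. This completes the induction.

Now apply Lemma~\ref{lem:scale} to $W^G_{s,b}(0,B)$ for every $b$, with weights $\pi$ and $\eps=1/(10r+1)$.
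\end{proof}

\section{The Orienteering Problem on Graphs of Large Cycle Rank}\label{sec:hard}

We first prove a gap of $\Omega(h)$ for an assignment problem with $h$ levels. We then realise this problem on any graph that contains enough nested strongly connected subgraphs. Amplifying a covering gap level by level is the approach of Garg et al.~\cite{GKK}, and of Halperin and Krauthgamer~\cite{HK} for Group Steiner Tree. Zhao and Xiao~\cite{ZX} also use travel times to force a map from nested time blocks to subtrees. Each of our levels combines a set system in the style of Lund and Yannakakis~\cite{LY} with the use of one copy of the universe per player, as in Khot et al.~\cite{KLMM}.

\subsection{Nested Placements}

A \emph{label cover} instance is a bipartite multigraph with vertex set $\mathcal V$ and edge set $\mathcal E$, together with a map $f_{uv}\colon\Z_q\to\Z_q$ for each edge $uv$, where $u$ is on the left and $q\ge2$. A labelling $\sigma\colon\mathcal V\to\Z_q$ satisfies $uv$ if $f_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz}. For $0<\delta\le1/2$, a 3SAT formula of length $N$ can be transformed into a label cover instance in time $N^{\Oh(\log(1/\delta))}$, which also bounds its size and $q$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a $\delta$ fraction of them.

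Let $h\ge2$ be even and take $\delta=1/(8h^2)$. Let $\Omega$ be a multiset of $q^{\Oh(1)}$ maps $\omega\colon\Z_q\to\{-1,1\}$ such that the values of a random member are uniform and $4$-wise independent. For example, take one bit of the values of the polynomials of degree at most three over a field of size $2^{\lceil\log_2q\rceil}$.

The set of \emph{items} is $I=\mathcal V\times\Z_q$, and the set of \emph{tests} is $U=\mathcal E\times\Omega$. An item $(y,a)$ at a \emph{place} $p\in\Z_q$ proposes the label $a+p$ for $y$. It \emph{passes} the test $(uv,\omega)$ if
\[
y=u\text{ and }\omega(f_{uv}(a+p))=1,\qquad\text{or}\qquad y=v\text{ and }\omega(a+p)=-1.
\]

A \emph{customer} is a pair $(p,e)\in\Z_q^h\times U^h$. A word $\tau\in I^\ell$ with $\ell\le h$ \emph{suits} this customer if, for all $j\le\ell$, the item $\tau_j$ at place $p_j$ passes $e_j$. A \emph{placement} $\varphi$ maps each word $\tau\in I^\ell$, $0\le\ell\le h$, to a word in $\Z_q^\ell$, in such a way that prefixes are mapped to prefixes. It \emph{serves} $(p,e)$ if some $\tau\in I^h$ with $\varphi(\tau)=p$ suits $(p,e)$.

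For a random customer, the number of words that can still serve it will form a martingale. We need the following analogue of Kolmogorov's estimate for the survival of a critical branching process.

\begin{lemma}\label{lem:martingale}
Let $h$ be even, and let $N_0=1,N_1,\dots,N_h$ be a martingale with non-negative integer values. Suppose that, conditioned on any history with $\ell<h$ and $1\le N_\ell\le h$, we have $\E|N_{\ell+1}-N_\ell|\ge\sqrt{N_\ell/24}$. Then $\Pr[N_h>0]\le273/h$.
\end{lemma}

\begin{proof}
Condition on such a history, and write $x=N_\ell$ and $X=N_{\ell+1}$. By Cauchy--Schwarz,
\[
\frac x{24}\le\E(\sqrt X-\sqrt x)^2\cdot\E(\sqrt X+\sqrt x)^2\le\bigl(2x-2\sqrt x\,\E\sqrt X\bigr)\cdot4x .
\]
Hence $\E\sqrt X\le\sqrt x-\kappa/\sqrt x$, where $\kappa=1/192$.

Let $A_\ell$ be the event that $1\le N_j\le h$ for all $j\le\ell$. We may assume $\Pr[A_h]>0$ when bounding this probability. Put $a_\ell=\E[N_\ell^{1/2};A_\ell]$ and $b_\ell=\E[N_\ell^{-1/2};A_\ell]$, where the expectations are restricted to $A_\ell$. We have just shown that
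\begin{equation}\label{eq:drop}
a_{\ell+1}\le a_\ell-\kappa b_\ell .
\end{equation}
H\"older's inequality and $\E N_\ell=1$ give $a_\ell\le b_\ell^{1/3}$. So $a_{\ell+1}\le a_\ell(1-\kappa a_\ell^2)$, which implies $a_{\ell+1}^{-2}\ge a_\ell^{-2}+2\kappa$. It follows that $a_{h/2}^2\le1/(\kappa h)$.

By~\eqref{eq:drop}, some $\ell$ with $h/2\le\ell<h$ has $b_\ell\le2a_{h/2}/(\kappa h)$. Using Cauchy--Schwarz again,
\[
\Pr[A_h]^2\le\Pr[A_\ell]^2\le a_\ell b_\ell\le\frac{2a_{h/2}^2}{\kappa h}\le\frac2{(\kappa h)^2},
\]
so $\Pr[A_h]\le272/h$. A non-negative martingale stays at zero once it gets there. Thus $N_h>0$ implies that $A_h$ holds or that some $N_j$ exceeds $h$. By the maximal inequality, the latter has probability at most $1/h$.
\end{proof}

\begin{lemma}\label{lem:gap}
If the formula is satisfiable, some placement serves all customers. Otherwise every placement serves at most a $273/h$ fraction of them.
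\end{lemma}

\begin{proof}
Let $\sigma$ satisfy all edges. Define $\varphi$ letter by letter through $(y,a)\mapsto\sigma(y)-a$. Consider a customer $(p,e)$ and a position $j$, with $e_j=(uv,\omega)$. Take $y=u$ if $\omega(\sigma(v))=1$, and $y=v$ otherwise. The item $\tau_j=(y,\sigma(y)-p_j)$ is mapped to $p_j$ and passes $e_j$ there. So the customer is served.

Now let the formula be unsatisfiable, and fix any placement $\varphi$. Choose a customer $(p,e)$ uniformly at random. Let $N_\ell$ count the words $\tau\in I^\ell$ that suit it and satisfy $\varphi(\tau)=p_1\cdots p_\ell$. Then $N_0=1$, and the customer is served exactly if $N_h>0$. We verify the assumptions of Lemma~\ref{lem:martingale}.

Condition on the first $\ell$ coordinates of $p$ and $e$. They determine the $x=N_\ell$ counted words. For a place $p'$ and a vertex $y$, form a multiset $L_{p'}(y)$ of labels. It contains one copy of $a+p'$ for every counted word $\tau$ and every $a\in\Z_q$ such that $\varphi$ maps the word $\tau\,(y,a)$ to a word ending in $p'$. For every $y$ we have $\sum_{p'}|L_{p'}(y)|=xq$.

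Suppose that $p_{\ell+1}=p'$ and $e_{\ell+1}=(uv,\omega)$. Let $m_b$ and $m_b'$ be the multiplicities of a label $b$ in $f_{uv}(L_{p'}(u))$ and in $L_{p'}(v)$. Then
\[
N_{\ell+1}=\mu+\frac12\sum_b(m_b-m_b')\,\omega(b),\qquad\text{where }\mu=\frac{|L_{p'}(u)|+|L_{p'}(v)|}2 .
\]
Averaging over $\omega$ and then over $p'$ gives $x$. So $(N_\ell)$ is a martingale.

Let $1\le x\le h$. Call $(p',uv)$ \emph{consistent} if $\mu<2x$ and $m_bm_b'>0$ for some $b$. For fixed $p'$, label each vertex $y$ independently with a random element of $L_{p'}(y)$, or arbitrarily if there is none. A consistent edge is satisfied with probability at least
\[
\frac1{|L_{p'}(u)|\,|L_{p'}(v)|}\ge\frac1{\mu^2}\ge\frac1{4h^2}.
\]
Hence at most a fraction $4h^2\delta=1/2$ of the edges is consistent. It remains to show that $Z=N_{\ell+1}-x$ satisfies $\E_\omega|Z|\ge\sqrt{x/6}$ for every other pair $(p',uv)$.

If $\mu\ge2x$, then $\E_\omega|Z|\ge\mu-x\ge x$. Otherwise $m_bm_b'=0$ for all $b$, and
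\[
\E_\omega Z^2=(\mu-x)^2+\frac14\sum_b(m_b+m_b')^2\ge(\mu-x)^2+\frac\mu2\ge\frac x2 .
\]
The last step uses $d^2+d\ge0$ for the integer $d=2(\mu-x)$. Expanding with $4$-wise independence gives $\E_\omega Z^4\le3(\E_\omega Z^2)^2$. By H\"older's inequality,
\[
\E_\omega|Z|\ge\frac{(\E_\omega Z^2)^{3/2}}{(\E_\omega Z^4)^{1/2}}\ge\sqrt{x/6}.\qedhere
\]
\end{proof}

\subsection{Trees, Paths, Ladders and Tree Chains}

Let $m=|U|^h$. A \emph{nest} in a graph $G$ is a family of vertex sets $V_p$, one for each word $p\in\Z_q^\ell$ with $0\le\ell\le h$, with the following properties. We call $\ell$ the \emph{level} of $V_p$.
\begin{itemize}
\item The set of level $0$ is $V(G)$, and every $G[V_p]$ is strongly connected.
\item For $\ell<h$, the sets $V_{pa}$ with $a\in\Z_q$ are pairwise disjoint subsets of $V_p$.
\item Every set of level $h$ has at least $m$ vertices.
\end{itemize}

\begin{lemma}\label{lem:nest}
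Given a graph $G$ with a nest, we can construct, in time polynomial in $n|I|^h$, an instance of the OP-MTW on $G$ whose optimum is the largest number of customers served by a placement. All profits are $0$ or $1$, and opposite edges have equal costs.
\end{lemma}

\begin{proof}
We define costs and durations $T_\ell$ from the bottom up. Let $d_\ell$ be the largest diameter, with respect to the costs, of a graph $G[V_p]$ of level $\ell$. Edges inside a set of level $h$ cost $1$, and $T_h=md_h$. For $\ell=h-1,\dots,0$, the edges that lie inside a set of level $\ell$ but inside no set of level $\ell+1$ cost $T_{\ell+1}+1$, and
\[
T_\ell=|I|\,(d_\ell+T_{\ell+1}).
\]
Since $d_\ell\le n(T_{\ell+1}+1)$, these numbers have $\Oh(h\log(n|I|))$ bits.

Every word $\tau\in I^\ell$ receives a \emph{phase}, which is a closed time interval of length $T_\ell$. The phase of the empty word is $[0,T_0]$. For $\ell<h$, cut the phase of $\tau$ into $|I|$ equal parts, one for each item $i$. The last $T_{\ell+1}$ time units of part $i$ form the phase of $\tau i$.

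Each customer $(p,e)$ gets its own vertex in $V_p$, with profit $1$. Its windows are the phases of the words in $I^h$ that suit it. The other vertices have profit $0$ and no windows. The start vertex is arbitrary, and $B=T_0$.

Given a placement $\varphi$, we let the walk stay in $V_{\varphi(\tau)}$ during the phase of each word $\tau$. If $\tau$ has length $\ell<h$, the walk uses the $d_\ell$ time units before the phase of $\tau i$ to move to $V_{\varphi(\tau i)}$. If $\tau$ has length $h$, it visits all $m$ customers in $V_{\varphi(\tau)}$. It thus collects every served customer.

Conversely, take any walk. Every edge leaving a set of level $\ell$ costs more than $T_\ell$. So during the phase of $\tau\in I^\ell$, the walk visits at most one set $V_p$ of level $\ell$. If it visits one, put $\varphi(\tau)=p$. Phases and sets are both nested, so $\varphi$ is then also defined on the prefixes of $\tau$ and maps them to prefixes of $p$. Extend $\varphi$ arbitrarily to a placement. It serves every customer that the walk collects.
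\end{proof}

The numbers $q^h$, $|I|^h$ and $m$ are all at most $N^{\Oh(h\log h)}$. Our first application shows that the ratio in Theorem~\ref{thm:alg} is optimal up to a constant factor.

\begin{theorem}\label{thm:rank}
Let $r\ge3$ be fixed. Unless $\mathrm{P}=\mathrm{NP}$, the OP-MTW on undirected trees of cycle rank at most $r$ has no polynomial-time approximation with ratio less than $(r-2)/273$.
\end{theorem}

\begin{proof}
Let $h$ be the even number in $\{r-2,r-1\}$. Take a complete $q$-ary tree of depth $h$, and attach $m$ new leaves to each vertex of depth $h$. The subtrees rooted at depths $0,\dots,h$ form a nest. Deleting roots level by level shows that the cycle rank is at most $h+1\le r$. As $h$ is fixed, Lemmas~\ref{lem:gap} and~\ref{lem:nest} give a polynomial-time reduction from 3SAT with gap $h/273$.
\end{proof}

The second application concerns undirected paths and two directed families from~\cite{HKLW}.
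\begin{itemize}
\item The \emph{ladder} of order $k$ consists of two disjoint directed paths $x_1x_2\cdots x_k$ and $y_k\cdots y_2y_1$, together with the edges $x_iy_i$ and $y_ix_i$ for all $i$. The pairs $\{x_i,y_i\}$ are its \emph{rungs}.
\item The \emph{tree chain} of order $0$ is a single vertex, which forms both of its terminals. The tree chain of order $k$ consists of two disjoint tree chains of order $k-1$, with terminals $(s',t')$ and $(s'',t'')$, together with the edges $s't''$ and $s''t'$. Its terminals are $(s',t'')$.
\end{itemize}

\begin{theorem}\label{thm:families}
Consider the OP-MTW with profits in $\{0,1\}$ on any one of the following families: undirected paths with unit edge costs, ladders, or tree chains. It has no polynomial-time constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$. It has no $o(\log n/(\log\log n)^2)$-approximation, even in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
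\end{theorem}

\begin{proof}
In a path with $q^hm$ vertices, we obtain a nest by repeatedly cutting into $q$ equal blocks. The same works for the rungs of the ladder of order $q^hm$. A tree chain of order $k$ is strongly connected, has $2^k$ vertices, and contains $2^i$ disjoint tree chains of order $k-i$. So the tree chain of order $h\lceil\log_2q\rceil+\lceil\log_2m\rceil$ has a nest. In each case Lemma~\ref{lem:nest} gives an instance of size $N^{\Oh(h\log h)}$.

On the path we have $T_h\le m^2$ and $d_\ell\le q(d_{\ell+1}+T_{\ell+1}+1)\le3qT_{\ell+1}$. Its total cost is therefore $d_0\le T_0\le(4q|I|)^hm^2=N^{\Oh(h\log h)}$. Subdividing it into unit edges, with new vertices of profit $0$, preserves the optimum and the bound on the size.

By Lemma~\ref{lem:gap}, an approximation with ratio less than $h/273$ decides satisfiability. Taking an arbitrarily large constant $h$ proves the first claim.

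For the second claim, fix $\eta>0$ and take $h=2\lceil N^\eta\rceil$. Then $h\le\log_2n=\Oh(h\log^2h)$, with a constant depending on $\eta$. Hence $\log n/(\log\log n)^2=\Oh(h)$, and a ratio of $o(\log n/(\log\log n)^2)$ is less than $h/273$ for large $N$. A quasi-polynomial algorithm with this ratio would decide 3SAT in time $2^{N^{\Oh(\eta)}}$, for every $\eta>0$.
\end{proof}

\section{The Orienteering Problem on Closed Graph Classes}\label{sec:class}

To finish the classification, we have to rule out a PTAS as soon as the strong components are unbounded. Two families are responsible for this.

\begin{lemma}\label{lem:unavoidable}
A closed class $\C$ with bounded cycle rank and with strong components of unbounded size contains all undirected stars or all directed cycles.
\end{lemma}

\begin{proof}
Let $r$ be the least number such that $\C$ has arbitrarily large strongly connected members $H$ of cycle rank at most $r$. In each such $H$ choose $z$ with $\crk(H-z)\le r-1$. By the choice of $r$, the strong components of the graphs $H-z$ have bounded size, so their number is unbounded. In the undirected case each component contains a neighbour of $z$, and we obtain all stars.

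In the directed case, order the components of $H-z$ by reachability. These partial orders have arbitrarily long chains or arbitrarily large antichains.

Consider a maximal chain of $k$ components. Since $H$ is strongly connected, there is an edge from $z$ to the first component and an edge from the last component to $z$. Together with a path through the chain, they form a directed cycle with more than $k$ vertices. All shorter directed cycles are butterfly minors of it.

Consider an antichain $Q_1,\dots,Q_k$. Let $x_i$ be a vertex of $Q_i$ that is reached from $z$ with the fewest edges. Let $T^+$ be the union of the paths from $z$ to the $x_i$ in a breadth-first tree. Let $T^-$ be the union of the paths from the $x_i$ to $z$ in a spanning tree directed towards $z$. As the $Q_i$ are incomparable, the $x_i$ are leaves of both trees. Every vertex of $T^+$ other than $z$ and the $x_i$ lies in a component strictly before some $Q_i$. Every vertex of $T^-$ other than $z$ lies in or after some $Q_j$. So the trees share only $z,x_1,\dots,x_k$.

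In $T^+\cup T^-$, an edge of $T^+$ that does not end in some $x_i$ is the only edge entering its head. Similarly, an edge of $T^-$ that does not start in some $x_i$ is the only edge leaving its tail. Contracting all these edges gives the undirected star with $k$ leaves.
\end{proof}

On stars, the OP-MTW is a job interval selection problem, whose APX-hardness is due to Spieksma~\cite{Spi}. On directed cycles, we let the timing of each round encode a truth value, as in~\cite{BHLR}, and repeat the clauses to obtain a gap. We include both short reductions.

\begin{proposition}\label{prop:apx}
Unless $\mathrm{P}=\mathrm{NP}$, the OP-MTW has no PTAS on undirected stars and no PTAS on directed cycles.
\end{proposition}

\begin{proof}
For formulas in which every variable occurs at most three times, the largest number $k^*$ of simultaneously satisfiable clauses is NP-hard to approximate within some constant factor greater than one~\cite{BK}. We may remove tautologies, and repeatedly remove clauses with a literal whose negation does not occur, since all these clauses can be satisfied for free. After renaming literals, each variable $x_1,\dots,x_\nu$ occurs once negatively and once or twice positively. Let $m$ be the number of clauses, and let $B=4\nu+1$.

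For the star, take one leaf of profit $1$ per clause and unit edge costs, and start at the centre, which has profit $0$. The clause containing $\neg x_i$ gets the window $\{4i\}$. The first clause containing $x_i$ gets $\{4i-1\}$, and the second, if there is one, gets $\{4i+1\}$. Distinct leaves have distance $2$. So the only restriction on a walk is that it cannot use both time $4i$ and one of the times $4i\pm1$. The optimum is therefore $k^*$.

For the cycle, write down $R=\nu m+1$ copies of the list of clauses one after the other, with one vertex of profit $1$ per entry. The first vertex is $s$. The edge entering $s$ costs $2$, and all other edges cost $0$. A vertex gets the window $\{4i\}$ if its clause contains $x_i$, and $\{4i+1\}$ if it contains $\neg x_i$. Passing all vertices at time $4i$ or $4i+1$, according to the value of $x_i$ in a best assignment, gives profit $Rk^*$.

Conversely, no walk can traverse the edge entering $s$ between times $4i$ and $4i+1$. So it visits at most one copy of the list at both times. In all but at most $\nu$ copies, the collected clauses are therefore simultaneously satisfiable. Thus $Rk^*\le\OPT\le Rk^*+\nu m<R(k^*+1)$. A PTAS on either family would approximate $k^*$ within every constant factor greater than one.
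\end{proof}

\begin{theorem}\label{thm:main}
Let $\C$ be a class of directed graphs closed under butterfly minors, or a class of undirected graphs closed under subgraphs. Exactly one of the following cases applies to the OP-MTW on $\C$.
\begin{enumerate}
\item The strong components have bounded size. Then there is an FPTAS.
\item The strong components have unbounded size and the cycle rank is bounded. Then there is a polynomial-time constant-factor approximation, but no PTAS unless $\mathrm{P}=\mathrm{NP}$.
\item The cycle rank is unbounded. Then there is a polynomial-time $\Oh(\log n)$-approximation. There is no polynomial-time constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$, and no quasi-polynomial-time $o(\log n/(\log\log n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cycle rank is smaller than the size of the largest strong component, so the cases are exclusive and exhaustive. The first case is Proposition~\ref{prop:fptas}. The second follows from Theorem~\ref{thm:alg}, Lemma~\ref{lem:unavoidable} and Proposition~\ref{prop:apx}.

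In the third case, the $\Oh(\log n)$-approximation is that of Belgi and Nutov~\cite[Corollary~11]{BN}, which applies to all directed graphs with listed vertex windows. For the lower bounds it suffices that $\C$ contains one of the families of Theorem~\ref{thm:families}.

The cycle rank of an undirected graph is at most the depth of a depth-first search forest. So an undirected class $\C$ contains all paths. For directed graphs, Hatzel et al.~\cite[Theorem~1.1]{HKLW} prove that there is a function $f$ such that every directed graph of cycle rank at least $f(k)$ has one of the following as a butterfly minor: the ladder of order $k$, the tree chain of order $k$, or the path on $k$ vertices with edges in both directions. One of the three types occurs in $\C$ for infinitely many $k$. Each member of a family is a subgraph of the next, so $\C$ contains that whole family.
\end{proof}

\section{The Orienteering Problem on Dynamic Graphs}\label{sec:dyn}

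In a dynamic graph, profits can be collected at any time, but each edge can be entered only during its windows. Buchin et al.~\cite{BHLR} solve this version on undirected paths and prove that it is NP-hard on trees. Attaching at most one leaf to each vertex of a path already makes it hard to approximate.

\begin{corollary}
For every fixed $r$, the Orienteering Problem on dynamic graphs of cycle rank at most $r$ has a polynomial-time $(10r+2)$-approximation. On dynamic caterpillars of maximum degree three, with costs and profits in $\{0,1\}$, both lower bounds of Theorem~\ref{thm:families} hold, under the same complexity assumptions.
\end{corollary}

\begin{proof}
The first claim is a special case of Theorem~\ref{thm:alg}. For the second, take an instance on a path from Theorem~\ref{thm:families}. Move the profit of each customer to a new leaf, attached to its vertex by an edge of cost $0$ that has the customer's windows. The edges of the path are always available. A walk can enter the leaf exactly when it could have collected the customer, and can return at once. So the optimum is unchanged, and the number of vertices at most doubles.
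\end{proof}

\section{Conclusion and Open Problems}

On closed graph classes, and under the stated complexity assumptions, the best polynomial-time ratio for the OP-MTW is arbitrarily close to one, a constant larger than one, or $(\log n)^{1-o(1)}$. Bounded cycle rank is what separates the first two cases from the third.

The exponent of our running time grows with the cycle rank $r$. Can the ratio $\Oh(r)$ be achieved in time $f(r)$ times a fixed polynomial in the input size? We have not optimised the constants $10$ and $1/273$, and the exact threshold for each $r$ remains to be determined.

For unbounded cycle rank, a factor of $(\log\log n)^2$ remains between the bounds, and it would be interesting to close it on undirected paths. Finally, Theorem~\ref{thm:alg} covers the OP-1TW, but our lower bounds use several windows per vertex. Theorem~\ref{thm:main} therefore does not classify the single-window problem.

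\end{document}
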